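# "How Unfair, Exactly?": Privately Auditing the Largest Performance Gap Among Many Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

An auditor of a federated model must often decide whether any two of $d$ demographic groups differ in performance by more than a tolerance $\tau$. We determine how many clients this takes under $\epsilon$-local differential privacy, including the leading constant as $d$ grows. For equally likely groups, separating a largest gap of at most $\tau$ from one of at least $\tau+\alpha$ takes $(8+o(1))\,d^2\ln D/(H\alpha^2)$ clients whenever $D=d\min\{1,\tau^2/\alpha^2\}$ diverges. Here $H$ is an explicit function of $\epsilon$, which we find both for non-interactive and for fully interactive protocols. Interaction helps at every privacy budget, by a factor between one and four, and two rounds obtain the whole gain. We also find the exact cost of estimating the largest gap. The lower bounds rest on a likelihood inequality that holds for every transcript of every locally private protocol.

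## 1 Introduction

Models trained by cross-device federated learning can serve some demographic groups worse than others. Finding out requires each client's group and the model's performance on that client, and both are sensitive. Juarez and Korolova (2022) proposed collecting the pair under local differential privacy (LDP). They designed two mechanisms and analyzed their error in measuring the gap between two groups.

Crossing attributes such as language, age and region produces many groups, and the quantity of concern becomes the largest gap between any two. One can estimate every group mean and take the range, which uses on the order of $d^2\ln d/\alpha^2$ clients. But the auditor wants a single number, or only a verdict. Known lower bounds for recovering all the means do not say whether this is cheaper.

We show that the answer depends on how much disparity the audit must tolerate. If only equal means have to pass, the logarithm disappears. If gaps up to $\alpha d^{-\beta}$ have to pass, for $0\le\beta<1/2$, exactly a fraction $1-2\beta$ of it returns. Thus differences far smaller than the violation being sought can conceal it, even from an auditor who questions the same clients repeatedly.

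We also find the best possible constants. They differ with and without interaction, because a short first round can make almost every client irrelevant to the verdict. The second round can then use a mechanism under which those clients contribute little noise.

## 2 Background

**Local differential privacy.** A protocol may use a public random seed. At each step the aggregator selects a client based on the seed and the messages so far. The client replies using this history, its own data and its own coins. The protocol stops after finitely many steps.

**Definition 1 ($\epsilon$-LDP).** A protocol is $\epsilon$-LDP if, for every seed, changing one client's data changes the probability of any set of transcripts by a factor of at most $\lambda:=e^\epsilon$.

General protocols are called *fully interactive*. In a *non-interactive* protocol, each client sends one message that does not depend on other messages.

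**Randomized response.** Generalized randomized response (GRR) on $n$ symbols returns its input with probability $\lambda/(\lambda+n-1)$ and each other symbol with probability $1/(\lambda+n-1)$. We write RR for GRR on $\{-1,1\}$. Our mechanisms first round a value $v\in[-1,1]$ to a sign $\tilde v$ with mean $v$, as in Harmony (Nguyên et al., 2016).

## 3 Problem Statement

There are $K$ clients with i.i.d. tuples $(g,v)$. The group $g$ is uniform on $[d]$, and the performance $v\in[-1,1]$ has group means $m_j=\mathbb E[v\mid g=j]$.

**Definition 2 (Largest performance gap).** $\Delta:=\max_{j,l}|m_j-m_l|$.

**Definition 3 (Audit).** An audit with tolerance $\tau\in[0,\frac12]$ and margin $\alpha\in(0,\frac12]$ either passes or flags the model. Its *risk* is
$$\sup_{\Delta\le\tau}\Pr[\text{flag}]+\sup_{\Delta\ge\tau+\alpha}\Pr[\text{pass}].$$

We fix $\epsilon>0$ and let $d\to\infty$. The parameters $\tau$, $\alpha$ and $K$ may depend on $d$. Write
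$$D:=d\min\{1,\tau^2/\alpha^2\},\qquad L:=\ln D.$$
The letter $C$ denotes constants that depend only on fixed parameters.

**Adversary model.** The aggregator follows the protocol and sees the whole transcript. Definition 1 must hold for the entire tuple $(g,v)$.

Our question is: *how many clients does it take to audit or to measure the largest gap, and how much can interaction save?*

## 4 Measuring the Largest Performance Gap

The audit merges groups into $N$ *cells*, using a public map $h:[d]\to[N]$ and public signs $z_1,\dots,z_d$. A client's input becomes $(b,x)=(h(g),z_g\tilde v)$. Two mechanisms estimate the cell totals $t_c=\sum_{h(j)=c}z_jm_j$. Their precision is described by
$$
I:=\begin{cases}\left(\dfrac{\lambda-1}{\lambda+1}\right)^2,&\lambda\le3,\\[2mm] \dfrac{\lambda-1}{8},&\lambda\ge3,\end{cases}
\qquad\qquad
J:=\frac{(\lambda-1)^2}{\min\{4\lambda,\ 2\lambda+4\}}.
$$

**The $\mathcal M_U$ mechanism.** Let $q=\min\{1,2/(\lambda-1)\}$, $\nu(\pm1)=q/2$ and $\nu(0)=1-q$. The client sends $s\in\{-1,0,1\}^N$ with probability proportional to $\lambda^{\mathbf 1\{s_b=x\}}\prod_c\nu(s_c)$. Its score for cell $c$ is $X_c=ds_c/\kappa$, where $\kappa=\frac{q(\lambda-1)}{2+q(\lambda-1)}$.

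**The $\mathcal M_S$ mechanism.** This mechanism takes a public shortlist $S\subseteq[N]$. The client draws uniform signs $(s_c)_{c\in S}$. It sets $t=s_bx$ if $b\in S$, and $t=0$ otherwise.

- If $\lambda\ge2$, it computes $Y=\frac{\lambda+2}{\lambda-1}\mathrm{GRR}(t)$, with GRR on $\{-1,0,1\}$.
- If $\lambda<2$, it draws one more uniform sign $s_0$ and lets $t'=t$ if $t\ne0$ and $t'=s_0$ otherwise. It computes $Y=\frac{\lambda+1}{\lambda-1}\mathrm{RR}(t')-s_0$.

The client sends the signs and $Y$. Its score for $c\in S$ is $X_c=ds_cY$.

**Proposition 1.** Both mechanisms are $\epsilon$-LDP, with $\mathbb EX_c=t_c$ and $|X_c|\le Cd$. If each cell contains at most $2d/N$ groups, then
$$\mathbb EX_c^2\le d^2\Big(\frac1I+\frac CN\Big)\ \text{ for }\mathcal M_U,\qquad \mathbb EX_c^2\le d^2\Big(\frac1J+\frac{C|S|}N\Big)\ \text{ for }\mathcal M_S.$$

*Proof.* See Appendix A.1.

Let $\bar m$ be the average of the $m_j$, let $\mu_j=m_j-\bar m$, and let $U_c=\sum_{h(j)=c}z_j\mu_j$. A *pilot* is a fresh batch of $\lceil d^2\sqrt L/\alpha^2\rceil$ clients. For any public signs $z'$, a pilot can estimate $\sum_jz'_jm_j$ by reporting $\mathrm{RR}(z'_g\tilde v)$.

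> **Algorithm 1: the audit, with slack $\delta>0$.**
>
> 1. Set $N=\min\{d,\lceil DL^3\rceil\}$. If $N=d$, use singleton cells and $z\equiv1$. Otherwise use a uniformly random balanced partition and independent uniform signs.
> 2. Estimate $\bar m$ with a pilot. Use it to center all other estimates.
> 3. If $N<d$, use $\lceil L^{1/4}\rceil$ pilots to estimate $\sum_jz'_j\mu_j$, each with fresh uniform signs $z'$.
> 4. *One round:* set $S=[N]$ and run $\mathcal M_U$ on the remaining clients. *Two rounds:* run $\mathcal M_U$ on a pilot. Let $S$ contain the $\lceil NL^{-1/8}\rceil$ cells with the largest estimates of $U_c$, and as many with the smallest. Run $\mathcal M_S$ on the remaining clients.
> 5. Average and center the remaining clients' scores to get $\hat U_c$. Put $M_\pm=\max_{c\in S}(\pm\hat U_c)$.
> 6. If $N=d$, flag when $M_++M_->\tau+(1-\delta)\alpha$. If $N<d$, flag when $\max\{M_+,M_-\}>(1-\delta)\alpha/2$, or when an estimate from step 3 exceeds $\alpha\sqrt{DL}$ in absolute value.

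Each client reports once, so the audit is $\epsilon$-LDP.

## 5 Performance Evaluation

Define
$$K^*(H):=\frac{8d^2\ln D}{H\alpha^2}.$$
In the next two theorems, $D\to\infty$ and $\eta\in(0,1)$ is fixed.

**Theorem 2.** For a suitable fixed $\delta$, the risk of Algorithm 1 tends to zero in one round if $K\ge(1+\eta)K^*(I)$, and in two rounds if $K\ge(1+\eta)K^*(J)$.

*Proof.* See Appendix A.2.

Our main result is that neither threshold can be improved.

**Theorem 3.** If $K\le(1-\eta)K^*(J)$, every fully interactive $\epsilon$-LDP audit has risk at least $1-o(1)$. If $K\le(1-\eta)K^*(I)$, every non-interactive one has risk at least $\eta^2/25-o(1)$.

*Proof.* See Appendix A.3.

The hard instances have small random differences between all groups, plus one high and one low outlier. To save clients, a protocol would have to pool the evidence for many possible outlier locations. We prove that, on every transcript, the random differences allow each location to be pooled with only about $d/D$ others. This leaves about $D$ separate places to search.

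**Corollary 4.**

(a) If $D$ is bounded, vanishing risk is achievable if and only if $K\alpha^2/d^2\to\infty$.

(b) Let $\alpha\le1/5$. The threshold number of clients for estimating $\Delta$ within $\pm\alpha$, with worst-case failure probability tending to zero, is
$$(2+o(1))\frac{d^2\ln d}{H\alpha^2}.$$
Here $H=I$ for non-interactive protocols, and $H=J$ for both two-round and fully interactive protocols.

*Proof.* See Appendix A.4.

**The value of interaction.** The ratio $J/I$ increases from 1 to 4 as $\epsilon$ ranges over $(0,\infty)$.

| $\epsilon$ | $I$ | $J$ | $J/I$ |
|---|---|---|---|
| 0.5 | 0.060 | 0.064 | 1.06 |
| 1 | 0.214 | 0.313 | 1.47 |
| 2 | 0.799 | 2.174 | 2.72 |
| 4 | 6.700 | 25.38 | 3.79 |

**Comparison with earlier mechanisms.** The mechanisms of Juarez and Korolova retain the true group with probability $\Theta(1/d)$. At fixed budgets they therefore estimate a group mean with variance of order $d^3/K$, against $d^2/K$ here. This comparison does not use the privacy bound stated for their mechanism $\mathcal M_R$. That bound needs adjusting, since $\mathcal M_R$ attains the likelihood ratio $2e^{\epsilon_1+\epsilon_2}/(1+e^{\epsilon_2})$.

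## 6 Related Work

The problem comes from Juarez and Korolova (2022), who also suggested adding less noise for clients who carry no signal about the reported group. Friedberg and Rogers (2022) test for group differences when the group is private and the outcome is public. Without privacy, Monteiro Paes et al. (2023) prove an $\Omega(d/\alpha^2)$ bound for auditing the maximum gap. Canonne et al. (2022) determine the price of tolerance for non-private testing in total variation.

For $\lambda\le3$, $\mathcal M_U$ is equivalent to the binary scheme of Naim et al. (2021). In general it is a retuned version of the key-value unary encoding of Gu et al. (2020). Sup-norm histogram protocols (Bassily and Smith, 2015; Canonne and Gentle, 2024) give the $O(d^2\ln d/\alpha^2)$ upper bound, but their lower bounds concern the whole vector. Our signed cells come from CountSketch (Charikar et al., 2002). The random sums in step 3 follow Acharya et al. (2019), and shortlisting follows distilled sensing (Haupt et al., 2011).

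The closest lower bounds for scalar quantities are those of Issartel (2026), who treats additive functionals under LDP by moment matching. That method may well yield the order of magnitude in Corollary 4(b) for non-interactive protocols. We know of no earlier result giving the dependence on tolerance, the leading constants, or the fully interactive bound. Full interaction needs its own argument, as it can be exponentially more powerful than sequential interaction (Joseph et al., 2020).

Several ingredients of our lower bound are known. Joseph et al. (2019) and Duchi and Rogers (2019) analyze fully interactive transcripts through their product structure. Lemma 5 uses the extremal-mechanism viewpoint of Kairouz et al. (2016), which Steinberger (2024) applies to Fisher information. A spike in Gaussian noise is a standard hard instance for sparse recovery (Price and Woodruff, 2011), and truncated second moments are standard in detection (Ingster and Suslina, 2003). The Jensen step in Lemma 7 resembles an argument of Berrett and Butucea (2020). The main new tool is Lemma 6.

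## 7 Discussion and Conclusion

The cost of auditing many groups depends on the tolerance through a single effective number of groups, $D$. Tolerances up to order $\alpha/\sqrt d$ are essentially free, while a tolerance comparable to the margin incurs the full factor $\ln d$. A second round reduces the number of clients by the factor $J/I$, and further rounds give nothing at leading order.

These results assume equally likely groups, independently sampled clients and a fixed pure privacy budget. They are asymptotic, and our error terms decay slowly. Unequal group shares and sharp bounds for small $d$ remain open.

## Appendix A. Proofs

We write $|\cdot|$ for the Euclidean norm and take $d$ sufficiently large throughout.

### A.1 Proof of Proposition 1

For $\mathcal M_U$, the normalizing constant $1+q(\lambda-1)/2$ does not depend on the input, which gives privacy. We have $\mathbb E[s_b\mid b,x]=\kappa x$. Every other coordinate has mean $0$ and second moment $q=\kappa^2/I$.

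For $\mathcal M_S$, the signs are independent of the input. Given them, the report is a function of one GRR output, which gives privacy. Given $(b,x)$ and $(s_c)_{c\in S}$, the mean of $Y$ is $t$. Hence $\mathbb E[s_cY\mid b,x]=x\mathbf 1\{b=c\}$. When $t=0$,
$$\mathbb EY^2=\frac{2(\lambda+2)}{(\lambda-1)^2}\quad(\lambda\ge2),\qquad \mathbb EY^2=\Big(\frac{\lambda+1}{\lambda-1}\Big)^2-1\quad(\lambda<2),$$
and both expressions equal $1/J$.

The claims follow from $\mathbb E[x\mathbf 1\{b=c\}]=t_c/d$, $\Pr[b=c]\le2/N$ and $\Pr[b\in S]\le2|S|/N$. ∎

### A.2 Proof of Theorem 2

Choose $\delta\in(0,\frac13)$ with $(1+\eta)(1-3\delta)^2>1$. Let $H=I$ or $H=J$ according to the version. "With high probability" (w.h.p.) means with probability $1-o(1)$, uniformly over the data distribution.

We have $N\to\infty$ and $\ln N\le(1+o(1))L$. The pilots use $o(K)$ clients in total. Every pilot estimate, including that of $d\bar m$, has mean squared error at most $C\alpha^2/\sqrt L$. Centering adds to each estimate at most the error in $d\bar m$, which is $o(\alpha)$ w.h.p.

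**Upper bounds on $M_\pm$.** In the two-round version $|S|=o(N)$. By Proposition 1 and Bernstein's inequality, a score average errs by more than $(1-3\delta)\alpha/2$ with probability at most
$$2\exp\Big(-(1-o(1))\frac{KH(1-3\delta)^2\alpha^2}{8d^2}\Big)=o(1/N).$$
So w.h.p.
$$M_\pm\le\max_c(\pm U_c)+(1-2\delta)\alpha/2.\tag{1}$$

**Lower bounds on $M_\pm$.** In the two-round version, call a cell *bad* if its pilot error exceeds $\alpha L^{-1/8}$. Each cell is bad with probability at most $CL^{-1/4}$. So w.h.p. fewer than $NL^{-1/8}$ cells are bad, and a fixed maximizer of $U_c$ is not bad. Then $S$ contains either this maximizer or a cell that is not bad and has at least as large a pilot estimate.

In both versions, therefore, the best cell in $S$ is w.h.p. within $2\alpha L^{-1/8}$ of $\max_cU_c$. This cell is determined before the remaining clients report, so its final error is $o(\alpha)$ w.h.p. by Chebyshev's inequality. The minimum is symmetric, and thus w.h.p.
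$$M_\pm\ge\max_c(\pm U_c)-o(\alpha).\tag{2}$$

**Case 1: $N=d$.** Here $\max_cU_c+\max_c(-U_c)=\Delta$, so (1) and (2) prove the theorem.

**Case 2: $N<d$.** Here $d\tau^2=D\alpha^2$. Suppose that $\Delta\le\tau$, so $\|\mu\|_\infty\le\tau$. Hoeffding's inequality gives $\Pr[|U_c|>\alpha/\sqrt L]\le2e^{-L^2/4}=o(1/N)$. By (1), $M_\pm$ raise no flag w.h.p. Each estimate in step 3 has second moment at most $CD\alpha^2$, so these estimates raise a flag with probability at most $CL^{-3/4}$.

Suppose instead that $\Delta\ge\tau+\alpha$, so some $|\mu_j|\ge\alpha/2$. If $|\mu|\le\alpha L\sqrt D$, the other groups in $j$'s cell contribute a sum with second moment at most $2|\mu|^2/N\le2\alpha^2/L$. Then $|U_{h(j)}|\ge\alpha/2-o(\alpha)$ w.h.p., and (2) gives a flag.

If $|\mu|>\alpha L\sqrt D$, the Paley–Zygmund inequality gives $|\sum_jz'_j\mu_j|\ge|\mu|/2$ with probability at least $3/16$, independently for each pilot in step 3. W.h.p. this happens at least once and all these pilots err by at most $\alpha$. Again the audit flags. ∎

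### A.3 Proof of Theorem 3

We fix the public seed and average over it at the end. All $o(1)$ terms are uniform in the seed and the protocol. In both cases of the theorem,
$$K\le Cd^2L/\alpha^2.$$

**Transcript likelihoods.** For $\theta\in Q:=[-1,1]^d$, let the clients have law $p_\theta(j,\pm1)=(1\pm\theta_j)/(2d)$, whose group means are $\theta$. Let $P_\theta$ be the law of the transcript. We write sums over transcripts. Since there are finitely many inputs, general messages only require densities in place of probabilities.

Grouping the messages by sender gives $\Pr[y\mid x_1,\dots,x_K]=\prod_iw_i(x_i)$, where each $w_i$ depends on $y$. For every possible $y$, privacy forces the values of $w_i$ to be positive and within a factor $\lambda$ of one another. Thus
$$P_\theta(y)=P_0(y)\prod_{i=1}^K(1+\langle\theta,\phi_i\rangle),\qquad\phi_{ij}=\frac{w_i(j,1)-w_i(j,-1)}{\sum_xw_i(x)},$$
where
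$$|\phi_{ij}|\le\lambda/d,\qquad\lambda^{-1}\le1+\langle\theta,\phi_i\rangle\le\lambda\quad(\theta\in Q).\tag{3}$$

For fixed $\omega\in(0,1]$, let $R(P'\|P)=\omega^{-1}\ln\sum_yP'(y)^{1+\omega}P(y)^{-\omega}$ be the Rényi divergence of order $1+\omega$. By Hölder's inequality, every event $B$ satisfies
$$P'(B)\le\big(e^{R(P'\|P)}P(B)\big)^{\omega/(1+\omega)}.\tag{4}$$

#### Information about one group

**Lemma 5.** Let $\theta$ and $\theta+ae_j$ lie in $Q$, and put $k_\omega=\frac{1+\omega}2(1+C/d)$. Every protocol satisfies
$$R(P_{\theta+ae_j}\|P_\theta)\le k_\omega a^2KJ/d^2.$$
A non-interactive protocol also satisfies $R(P_{\theta+ae_j}\|P_\theta)\le k_\omega a^2F_j(\theta)$, where
$$F_j(\theta):=\sum_i\mathbb E_{P_0}\frac{\phi_{ij}^2}{1+\langle\theta,\phi_i\rangle}\qquad\text{and}\qquad\frac1d\sum_jF_j(0)\le\frac{KI}{d^2}.$$

*Proof.* For $w=w_i$, write $w_\pm=w(j,\pm1)$, $w_0=\langle p_\theta,w\rangle$ and $t=a(w_+-w_-)/(2dw_0)$. The summand in the definition of $R$ is the product over clients of $w_0(1+t)^{1+\omega}$. Since $|t|\le C/d$,
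$$w_0(1+t)^{1+\omega}\le w_0+(1+\omega)w_0t+\omega k_\omega w_0t^2.\tag{5}$$

Set $\beta=\beta'=(\lambda-1)^2/(4\lambda)$ if $\lambda\le2$. Otherwise set $\beta=\frac{\lambda(\lambda-1)}{4(\lambda+2)}$ and $\beta'=2\beta/\lambda$. In both cases $2\beta-\beta'=J$. We claim that
$$\frac{(w_+-w_-)^2}{4w_0}\le\beta(w_++w_-)-\beta'w_0.\tag{6}$$
By homogeneity and convexity of the left side, it suffices to check $(w_+,w_-,w_0)\in\{1,\lambda\}^3$.

- If $w_+=w_-$, the right side is at least $2\beta-\lambda\beta'\ge0$.
- If $w_+\ne w_-$ and $w_0=1$, equality holds.
- If $w_+\ne w_-$ and $w_0=\lambda$, equality holds for $\lambda\le2$. For $\lambda\ge2$ the claim reduces to $\lambda^2\ge\lambda+2$.

By (6), the right side of (5) is at most a linear form $\Psi(w)=\sum_x\psi(x)w(x)$ with $\sum_x\psi(x)=1+\omega k_\omega a^2J/d^2$. The coefficients do not depend on $y$, so
$$\sum_y\prod_i\Psi(w_i)=\sum_{x_1,\dots,x_K}\prod_i\psi(x_i)\sum_y\Pr[y\mid x_1,\dots,x_K]=\Big(\sum_x\psi(x)\Big)^K.$$
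This proves the first bound.

Without interaction, take $w_i$ to be client $i$'s channel. The sum over transcripts factorizes, and summing (5) over each client's message gives the second bound.

Finally, scale $w_i$ so that its minimum is $1$. The numbers $n_j=|w_i(j,1)-w_i(j,-1)|/2$ lie in $[0,\frac{\lambda-1}2]$. If their average is $\bar n$, the average of $w_i$ is at least $1+\bar n$. Hence
$$d\sum_j\phi_{ij}^2\le\frac{\lambda-1}2\cdot\frac{\bar n}{(1+\bar n)^2}\le I,$$
with the maximum at $\bar n=\min\{1,\frac{\lambda-1}2\}$. ∎

#### Evidence for different groups cannot be pooled

From now on, let
$$\sigma=\frac{\min\{\tau,\alpha\}}{L^2},\qquad\rho=\sigma L,\qquad r=2\sigma\sqrt{\ln d},\qquad a=\frac\alpha2+2\rho.$$
Then $d\sigma^2=\alpha^2D/L^4$ and $a=(\frac12+o(1))\alpha\le\frac13$. Also $r\to0$, since either $L\ge\frac12\ln d$ or $\sigma\le d^{-1/4}$.

Fix $T\subseteq[d]$ and $\theta^\circ\in Q$ with $|\theta^\circ_j|\le\frac14$ for $j\in T$. Within the affine space $\theta^\circ+\mathbb R^T$, let $\Theta$ and $\bar\Theta$ be the boxes whose $T$-coordinates are bounded in absolute value by $\frac23$ and $1$, respectively. Let $\gamma$ be the $N(0,\sigma^2\mathrm{Id})$ density on $\mathbb R^T$. For $x\in\mathbb R^T$, define
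$$Z_x(y)=\int_\Theta\gamma(\theta-\theta^\circ-x)P_\theta(y)\,d\theta,$$
and define $\bar Z_x$ in the same way on $\bar\Theta$. Both have total mass at most $1$. The next two lemmas hold equally with $-a$ in place of $a$.

**Lemma 6.** For every transcript $y$ and every $j\in T$, all but at most $CL^7d/D$ indices $l\in T$ satisfy
$$Z_{ae_j}(y)\,Z_{ae_l}(y)\le e^{o(1)}\,\bar Z_0(y)\,\bar Z_{ae_j+ae_l}(y).$$
The $o(1)$ is uniform in $y$, $j$, $l$, $T$ and $\theta^\circ$.

*Proof.* Let $\ell(\theta)=\sum_i\ln(1+\langle\theta,\phi_i\rangle)$, and let $-A(\theta)$ be its Hessian in the $T$-coordinates. Put $\|x\|_\phi^2=\sum_i\langle x,\phi_i\rangle^2$. By (3), $\langle x,A(\theta)x\rangle$ is within a factor $\lambda^2$ of $\|x\|_\phi^2$ for $\theta\in\bar\Theta$.

**Step 1: posterior means.** Let $\pi_x$ be the probability density on $\Theta$ proportional to the integrand of $Z_x(y)$, and let $\Sigma$ be its covariance. We use the inequality of Brascamp and Lieb (1976): a density $e^{-V}$ on a convex body with $\nabla^2V\succeq\Lambda\succ0$ has covariance at most $\Lambda^{-1}$.

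It applies with $\langle x,\Lambda x\rangle=\sigma^{-2}|x|^2+\lambda^{-2}\|x\|_\phi^2$, and gives
$$\Sigma\Lambda\Sigma\preceq\Sigma\preceq\sigma^2\mathrm{Id}.$$
The mean of $\pi_x$ has Jacobian $\Sigma/\sigma^2$ in $x$. It is therefore $\sigma^{-1}$-Lipschitz from the Euclidean norm to the $\Lambda$-norm. Writing $\bar\theta^j$ for the mean of $\pi_{ae_j}$, we obtain
$$|\bar\theta^l-\bar\theta^j|\le C\alpha,\qquad\|\bar\theta^l-\bar\theta^j\|_\phi\le C\alpha/\sigma,\qquad\operatorname{Var}_{\pi_x}\langle\theta,\phi_i\rangle\le C\sigma^2/d.\tag{7}$$

**Step 2: a shift that does not depend on $l$.** Let $A=A(\bar\theta^j)$ and $u=a(\mathrm{Id}+\sigma^2A)^{-1}e_j$, so that $ae_j-u=\sigma^2Au$. Since $a^2A_{jj}\le Ca^2K/d^2\le CL$, the spectral theorem gives
$$|u|\le a,\qquad\|u\|_\phi^2\le Ca^2A_{jj}\le CL,\qquad|Au|^2\le a^2A_{jj}/\sigma^2\le CL/\sigma^2.\tag{8}$$
Put $f=\bar\theta^l-\bar\theta^j+u$. Then $|f|\le C\alpha$, and $\|f\|_\phi\le C\alpha/\sigma$ because $\alpha/\sigma\ge L^2$.

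**Step 3: change of variables.** Let $\theta\sim\pi_{ae_j}$ and $\theta'\sim\pi_{ae_l}$. As $\Theta\pm u\subseteq\bar\Theta$, we may restrict the integral $\bar Z_0$ to the points $\theta-u$, and the integral $\bar Z_{ae_j+ae_l}$ to the points $\theta'+u$.

Compared with $Z_{ae_j}$ and $Z_{ae_l}$, the arguments of $\gamma$ move by $+\sigma^2Au$ and $-\sigma^2Au$. The two Gaussian log-ratios thus sum to $\langle\theta'-\theta+u-ae_l,\,Au\rangle$. With $G(x)=\ell(x+u)-\ell(x)$, Jensen's inequality gives
$$\ln\frac{\bar Z_0\,\bar Z_{ae_j+ae_l}}{Z_{ae_j}Z_{ae_l}}\ge-a(Au)_l+\langle f,Au\rangle+\mathbb EG(\theta')-\mathbb EG(\theta-u).\tag{9}$$

**Step 4: the last three terms cancel.** As a function of $\langle x,\phi_i\rangle$, the $i$th summand of $G$ has second derivative at most $C|\langle u,\phi_i\rangle|$ in absolute value, whenever $x$ and $x+u$ lie in $\bar\Theta$. By (7), replacing $\theta$ and $\theta'$ by their means changes (9) by at most
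$$\frac{C\sigma^2}d\sum_i|\langle u,\phi_i\rangle|\le\frac{C\sigma^2\sqrt K}d\|u\|_\phi\le\frac{C\sigma^2L}\alpha=o(1).$$
Next,
$$G(\bar\theta^l)-G(\bar\theta^j-u)=-\int_0^1\!\!\int_0^1\big\langle f,\,A(\bar\theta^j-u+sf+tu)\,u\big\rangle\,ds\,dt.$$
The Hessian is evaluated on the parallelogram with corners $\bar\theta^j-u$, $\bar\theta^j$, $\bar\theta^l$ and $\bar\theta^l+u$. This lies in $\bar\Theta$ and within distance $C\alpha$ of $\bar\theta^j$. By (3), each weight $(1+\langle\cdot,\phi_i\rangle)^{-2}$ there differs from its value at $\bar\theta^j$ by at most $C\alpha/\sqrt d$. So the last display equals $-\langle f,Au\rangle$, up to an error of
$$\frac{C\alpha}{\sqrt d}\|f\|_\phi\|u\|_\phi\le\frac{C\alpha^2\sqrt L}{\sigma\sqrt d}=\frac{C\alpha L^{5/2}}{\sqrt D}=o(1).$$

The left side of (9) is therefore at least $-a(Au)_l-o(1)$. By (8), the number of $l$ with $|a(Au)_l|>1/L$ is at most $CL^3\alpha^2/\sigma^2=CL^7d/D$. ∎

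#### Hiding one group

Let $\chi_j$ be independent $N(0,\sigma^2)$ variables conditioned on $|\chi_j|\le r$. Let $\xi_j=\chi_j\mathbf 1\{|\chi_j|\le\rho\}$. In the next lemma both vectors are supported on $T$.

**Lemma 7.** Suppose that $|T|\ge d/C$. Suppose also that, for a fixed $\delta>0$,
$$R(P_{\theta+ae_j}\|P_\theta)\le(1-2\delta)L$$
for all $j\in T$ and all $\theta\in\theta^\circ+[-r,r]^T$. Then the total variation distance between $\mathbb EP_{\theta^\circ+\xi}$ and $|T|^{-1}\sum_{j\in T}\mathbb EP_{\theta^\circ+\xi+ae_j}$ is $o(1)$.

*Proof.* We first replace $\xi$ by $\chi$. Given $\xi$, the coordinates of $\chi-\xi$ are independent, and they have mean zero by symmetry. Let $\theta$ be $\theta^\circ+\xi$ or $\theta^\circ+\xi+ae_j$. We have $\ln(1+t)\ge t-Ct^2$ for $1+t\ge\lambda^{-2}$. With (3) and Jensen's inequality, this gives, for every $y$,
$$\mathbb E[P_{\theta+\chi-\xi}(y)\mid\xi]\ge P_\theta(y)\exp\Big(-\frac{CK}{d^2}\,\mathbb E\big[|\chi-\xi|^2\mid\xi\big]\Big).$$
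The replacement therefore costs, in total variation, at most
$$\frac{CK}{d^2}\mathbb E|\chi-\xi|^2\le\frac{CL}{\alpha^2}\,d\sigma^2e^{-L^2/4}\le CDe^{-L^2/4}=o(1).$$

Now let $\Pi_0=\mathbb EP_{\theta^\circ+\chi}$ and $\Pi_j=\mathbb EP_{\theta^\circ+\chi+ae_j}$. The conditioning in $\chi$ removes Gaussian mass at most $2/d$, and all these parameters lie in $\Theta$. Hence, pointwise,
$$\Pi_j\le(1+o(1))Z_{ae_j},\qquad\Pi_0\le(1+o(1))\bar Z_0.$$
In particular $\sum_y|\Pi_0-\bar Z_0|=o(1)$.

Let $B_j=\{y:\Pi_j(y)>D^{1-\delta}\bar Z_0(y)\}$, so that $\Pi_0(B_j)\le2D^{\delta-1}$. By (4) and concavity,
$$\Pi_j(B_j)\le\big(D^{1-2\delta}\,\Pi_0(B_j)\big)^{\omega/(1+\omega)}=o(1).$$
Thus $\Pi'=|T|^{-1}\sum_j\Pi_j\mathbf 1_{B_j^c}$ has mass $1-o(1)$.

Expand $\Pi'(y)^2/\bar Z_0(y)$ as an average over pairs $(j,l)$. A pair satisfying Lemma 6 contributes at most $e^{o(1)}\bar Z_{ae_j+ae_l}(y)$. Any other pair contributes at most $D^{1-\delta}\Pi_j(y)$. For each $y$ and $j$, the other pairs form a fraction at most $CL^7/D$. Summing over $y$,
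$$\sum_y\frac{\Pi'(y)^2}{\bar Z_0(y)}\le e^{o(1)}+CL^7D^{-\delta}=1+o(1).$$
It follows that $\sum_y(\Pi'-\bar Z_0)^2/\bar Z_0=o(1)$, and Cauchy–Schwarz finishes the proof. ∎

#### The two hypotheses

Draw uniform signs $\zeta\in\{\pm1\}^d$, discarding the negligible event that they all agree. Put $\theta^*=(\tau/2-\rho)\zeta$, and draw $\xi$ on all $d$ coordinates. Draw $j_\pm$ independently and uniformly from $\{j:\zeta_j=\pm1\}$. We compare
$$m^0=\theta^*+\xi,\qquad m^1=m^0+ae_{j_+}-ae_{j_-}.$$
Both lie in $Q$. Since $\|\xi\|_\infty\le\rho$, we always have $\Delta(m^0)\le\tau$ and $\Delta(m^1)\ge2(\tau/2-2\rho+a)=\tau+\alpha$.

Choose $\omega,\delta>0$ with $(1+\omega)(1-\eta^2)<1-2\delta$. Call $j$ *weak* if $R(P_{\theta\pm ae_j}\|P_\theta)\le(1-2\delta)L$ whenever both parameters lie in $Q$ and $\|\theta-\theta^*\|_1\le(\rho+r)d+1$. Let $T_\pm$ be the set of weak indices with $\zeta_j=\pm1$.

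**Case 1: full interaction.** If $K\le(1-\eta)K^*(J)$, Lemma 5 bounds the divergence by $(1+\omega)(1-\eta+o(1))L$. So every index is weak.

**Case 2: no interaction.** By Lemma 5 and Markov's inequality, at least $\eta d/2$ indices satisfy $F_j(0)\le(1+\eta)KI/d^2$. This set does not depend on $\zeta$.

For fixed $\phi_i$, we have $\mathbb E_\zeta|\langle\theta^*,\phi_i\rangle|\le C/\sqrt d$. Hence $\mathbb E_\zeta|F_j(\theta^*)-F_j(0)|\le CKd^{-5/2}$. With probability $1-o(1)$, all but $o(d)$ indices then satisfy $F_j(\theta^*)\le F_j(0)+Kd^{-9/4}$. Moreover, (3) gives $F_j(\theta)=(1+o(1))F_j(\theta^*)$ whenever $\|\theta-\theta^*\|_1=o(d)$.

If $K\le(1-\eta)K^*(I)$, indices satisfying both bounds have divergence at most $(1+\omega)(1-\eta^2+o(1))L$, so they are weak. Thus $|T_\pm|\ge\eta d/5$ with probability $1-o(1)$.

In either case, fix $\zeta$ with $|T_\pm|\ge\eta d/5$. Apply Lemma 7 with $T=T_+$, conditionally on $\xi$ outside $T_+$. Apply it again with $T=T_-$ and $-a$, conditionally on $j_+$ and on $\xi$ outside $T_-$. By the triangle inequality, the transcript law under $m^0$ is within $o(1)$ of its law under $m^1$ given that $j_\pm\in T_\pm$.

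The two error probabilities therefore sum to at least $(1-o(1))\Pr[j_+\in T_+,\ j_-\in T_-\mid\zeta]$. This probability is $1$ in Case 1 and at least $\eta^2/25$ in Case 2. Averaging over $\zeta$ and the seed proves Theorem 3. ∎

### A.4 Proof of Corollary 4

(a) Suppose that $K\alpha^2/d^2\to\infty$. Choose $D'\to\infty$ with $D'\le\sqrt d$ and $\ln D'=o(K\alpha^2/d^2)$. Apply Theorem 2 with margin $\alpha/2$ and tolerance $\tau'=(\alpha/2)\sqrt{D'/d}$. Eventually $\tau\le\tau'$ and $\tau'+\alpha/2\le\tau+\alpha$, so this audit solves the original problem.

Conversely, suppose that $K\alpha^2/d^2$ is bounded along a subsequence. Since eventually $\tau\le\alpha$, Lemma 5 shows that $R(P_{(\tau+\alpha)e_1}\|P_0)$ is bounded there for every seed. By (4), averaged over the seed, the two error probabilities cannot both vanish.

(b) Run Algorithm 1 with tolerance and margin both equal to $2\alpha$, so that $D=N=d$. By (1) and (2), w.h.p.
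$$\Delta-o(\alpha)\le M_++M_-\le\Delta+2(1-2\delta)\alpha.$$
Hence $M_++M_--(1-2\delta)\alpha$ is within $\alpha$ of $\Delta$. This uses $(1+\eta)\,2d^2\ln d/(H\alpha^2)$ clients.

Conversely, let $\alpha'=2\alpha(1+1/\ln d)$. Thresholding an $\alpha$-accurate estimate at $3\alpha'/2$ gives an audit with tolerance and margin both equal to $\alpha'$. Its risk is at most twice the estimator's worst-case failure probability. Theorem 3 with $D=d$ gives the matching lower bound. ∎
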